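# Limits of smoothed stationary points in the control of electrowetting on dielectric with pinning

Claude

*Autonomous unpublished manuscript*

One time step of the optimal control of an electrowetting on dielectric (EWOD) model with contact line pinning is studied. Stationary points of the smoothed control problems are known to accumulate at points of a weak C-stationary type. For a smooth droplet, and a smoothing of $|r|$ whose second derivative is $o(1/|r|)$ at infinity, the limits are shown to satisfy a stronger system. It contains an additional identity that ties the multiplier in the adjoint equation to the gradient of the pinning variable. No assumption on the active sets is made. The system holds in every dimension when the controls converge strongly. For bounded controls this is automatic along a subsequence if there are finitely many electrodes or the control cost is of Tikhonov type. For planar droplets with connected contact line the converse is also proved: every solution of the system is a limit of points that are stationary for the smoothed problems up to vanishing residuals. In this case the limits are therefore characterized exactly.

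*2020 Mathematics Subject Classification:* 49J40, 49K20, 35R35, 76D45, 90C33.

*Keywords:* Electrowetting on dielectric, contact line pinning, variational inequality of the second kind, MPEC, smoothing, C-stationarity.

## 1. Introduction

An EWOD device moves a droplet between two plates by means of electrodes. Its contact line moves only where the driving force exceeds a threshold. One time step of the model of Walker, Bonito and Nochetto [17] reads, with a normalized pinning variable $\lambda$,

$$
\begin{aligned}
\sigma u+\nabla p=f_0,\qquad \operatorname{div}u&=0 &&\text{in }\Omega,\\
(p-GE-P\lambda-D_{\rm visc}\,u\cdot\nu)\,\nu+\Delta_\Gamma(\mathrm{id}+\tau u)&=0 &&\text{on }\Gamma,\\
|\lambda|\le 1,\qquad \lambda\, u\cdot\nu&=|u\cdot\nu| &&\text{on }\Gamma .
\end{aligned}\tag{1.1}
$$

Here $\Omega$ is the droplet, $\Gamma$ its boundary, $\nu$ the outer normal, $u$ the velocity and $p$ the pressure. The control $E$ exerts the force $GE$, and $f_0$ is a multiple of the previous velocity. The time step $\tau$ and the constants $\sigma,P,D_{\rm visc}$ are positive.

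Controlling (1.1) is a mathematical program with equilibrium constraints (MPEC). Antil, Hintermüller, Nochetto, Surowiec and Wegner [2] smooth the last line of (1.1), compute stationary points, and let the smoothing parameter tend to zero. Their main result [2, Theorem 3.8] gives a limiting adjoint equation and two asymptotic inequalities. With its refinements, it yields a weak form of limiting $\varepsilon$-almost C-stationarity. It leaves open which points actually arise as limits.

We answer this question for planar droplets with connected contact line, allowing the smoothed optimality systems to be solved inexactly. Let $y$ and $q$ be the normal velocities of the state and the adjoint state, and let $\xi$ be the multiplier in the adjoint equation. Under the assumptions of Section 2, the limits are exactly the solutions of the state equation, the adjoint equation and the control inequality for which

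$$
y\,\xi=0,\qquad q=0\ \text{ on }\{\lambda\notin\Sigma\},\qquad q\,\xi\ge0,\qquad \xi\,\nabla_\Gamma y=q\,\nabla_\Gamma\lambda. \tag{1.2}
$$

The set $\Sigma$ consists of $\pm1$ and the critical values of the smoothed sign function. Necessity holds in every dimension for strongly convergent controls (Theorem 3.5). Sufficiency is proved in the planar case (Theorem 4.3). Both results allow arbitrary closed convex control constraints and arbitrary active sets. The last identity in (1.2) does not follow from the other conditions. In the plane it says that $\xi$ has the mass $2q(z)/|y'(z)|$ at each simple zero $z$ of $y$, where an advancing part of the contact line meets a receding part.

The regularization approach goes back to Barbu [3]. For inequalities of the second kind, De los Reyes [8] used a tailored smoothing to obtain $\langle\xi,y\rangle=0$, $\langle\xi,q\rangle\ge0$ and $q=0$ on $\{|\lambda|<1\}$; see also [9, Theorem 3.3]. Stronger conditions for local minimizers have been derived from directional differentiability [5, 10, 12]. In particular, the weight $2/|\nabla y|$ is due to Christof and Meyer [6]; see [5] and [13, Theorem 5.1] for the resulting strong stationarity system. That system requires structural assumptions on the active set and unconstrained distributed controls, and it does not concern limits of stationary points.

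For the obstacle problem, a localized sign condition like the third one in (1.2) appears in Schiela and Wachsmuth [15]. Closest in spirit to our work are Rauls and Wachsmuth [14] and Alphonse and Wachsmuth [1]. They describe generalized derivatives, and limits of penalized derivatives, by the capacitary measures of Dal Maso and Mosco [7]. We borrow this viewpoint in Section 4. Our main contributions are the last identity in (1.2), as a property of limits without structural assumptions, and the converse theorem.

Section 2 fixes the setting. Section 3 derives the limiting system, and Section 4 proves that it is sharp. Section 5 contains consequences and two examples. One of them shows that the particular smoothing used for the computations in [2] can produce limits that are not stationary in the classical sense. A technical lemma is proved in the Appendix.

## 2. Framework for one time step

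### 2.1 The EWOD model: Reduction to the contact line

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected, with $C^\infty$ boundary $\Gamma$. The physical case is $n=2$. Unless $\Omega$ is indicated, function spaces, integrals and the operators $\nabla$, $\operatorname{div}$, $\Delta$ refer to $\Gamma$. We write $\bar z$ for the mean of $z$, and $H^m_\diamond$ for the functions in $H^m$ with mean zero. For $n=2$, a prime denotes the derivative in arc length.

As in [2], complete $C^\infty(\overline\Omega;\mathbb R^n)$ in the norm $(\|v\|_{H(\operatorname{div};\Omega)}^2+\tau\|\nabla v\|_{L^2}^2)^{1/2}$, and let $V$ be the subspace of solenoidal fields. For $f_0\in L^2(\Omega;\mathbb R^n)$, set $Cv:=v\cdot\nu$ and

$$
\begin{aligned}
\langle Au,v\rangle&:=\sigma(u,v)_{L^2(\Omega)}+D_{\rm visc}(Cu,Cv)+\tau(\nabla u,\nabla v),\\
\langle f,v\rangle&:=(f_0,v)_{L^2(\Omega)}-(\nabla\,\mathrm{id},\nabla v).
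\end{aligned}
$$

The operator $A:V\to V^*$ is symmetric and coercive.

**Lemma 2.1** (Reduction to the Contact Line). *The operator $C:V\to H^1$ is bounded and has range $H^1_\diamond$. There are bounded linear right inverses $\Lambda,L:H^1_\diamond\to V$ of $C$, a bounded linear operator $R:V\to L^2$, and $f_\Gamma\in L^2$ such that, for $u\in V$ and $z\in H^1_\diamond$,*

$$\langle Au,\Lambda z\rangle=\tau(\nabla Cu,\nabla z)+(Ru,z),\qquad \langle f,\Lambda z\rangle=(f_\Gamma,z),\tag{2.1}$$

$$ALz=C^*(-\tau\Delta z+RLz).\tag{2.2}$$

The proof is in the Appendix. In particular, $C^*:H^{-1}\to V^*$ is bounded, its kernel consists of the constants, and its restriction to $L^2$ is compact.

Let $\mathcal E$ be a Hilbert space and $G:\mathcal E\to L^2$ a bounded linear operator. This covers distributed controls as well as finitely many electrodes. The weak form of (1.1) is

$$Au+PC^*\lambda=f-C^*GE,\qquad |\lambda|\le1,\qquad \lambda y=|y|,\qquad y:=Cu.\tag{2.3}$$

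It determines a unique velocity $u=\Phi(E)$; see [2, Section 2.2]. Testing with $\Lambda z$ gives

$$-\tau\Delta y+P\lambda=f_\Gamma-Ru-GE+\text{const},\tag{2.4}$$

where the constant is found by taking means. Hence $y\in H^2_\diamond$.

### 2.2 The MPEC and its smoothing

Let $\mathcal E_{ad}\subset\mathcal E$ be nonempty, closed and convex. Let $J:\mathcal E\times V\to\mathbb R$ be continuously Fréchet differentiable, with $J'$ bounded on bounded sets. The control problem is

$$\min\ \mathcal J(E):=J(E,\Phi(E))\quad\text{over }E\in\mathcal E_{ad}.\tag{2.5}$$

In [2], $|r|$ is replaced by $\alpha\tilde\psi(r/\alpha)$ with $\alpha>0$. We write $\theta:=\tilde\psi'$ and assume throughout that

$$\theta\in C^1(\mathbb R),\qquad \theta'\ge0,\qquad \theta(\pm\infty)=\pm1,\qquad \lim_{|r|\to\infty}r\theta'(r)=0.\tag{2.6}$$

The last condition is not needed in [2, Theorem 3.8], but it is weaker than the compact support of $\theta'$ assumed in [2, Proposition 3.10]. Define the compact set

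$$\Sigma:=\{-1,1\}\cup\{\theta(r):\theta'(r)=0\}.$$

Both $\tanh r$ and $r/\sqrt{1+r^2}$ satisfy (2.6), with $\Sigma=\{-1,1\}$. The function in [2, Section 4.3] satisfies (2.6) with $\Sigma=\{-1,0,1\}$.

For each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for all $r$,

$$
0\le|r|-r\theta(r)\le\varepsilon|r|+c_\varepsilon,\qquad r^2\theta'(r)\le\varepsilon|r|+c_\varepsilon,\qquad \operatorname{dist}(\theta(r),\Sigma)\le\varepsilon+c_\varepsilon\theta'(r).\tag{2.7}
$$

The first two estimates follow from (2.6). The third holds because $\theta'$ is positive on the compact set $\{r:\operatorname{dist}(\theta(r),\Sigma)\ge\varepsilon\}$.

Replacing the conditions on $\lambda$ in (2.3) by $\lambda=\theta(y/\alpha)$ defines a differentiable solution map $\Phi_\alpha$; see [2, Proposition 3.4]. We put $\mathcal J_\alpha(E):=J(E,\Phi_\alpha(E))$.

## 3. Dual conditions in the limit

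### 3.1 A limiting stationarity system

Let $\alpha_k\downarrow0$. For $u_k,w_k\in V$ we always write

$$y_k=Cu_k,\quad q_k=Cw_k,\quad \lambda_k=\theta(y_k/\alpha_k),\quad \mu_k=\alpha_k^{-1}\theta'(y_k/\alpha_k),\quad \xi_k=\mu_kq_k.$$

The multiplier called $m_k$ in [2] is $C^*\xi_k$.

**Definition 3.1** (Asymptotically Stationary Sequences). A sequence $(E_k,u_k,w_k)\in\mathcal E\times V\times V$ is *asymptotically stationary* if

$$Au_k+PC^*\lambda_k=f-C^*(GE_k+e_k),\tag{3.1a}$$

$$Aw_k+PC^*\xi_k=g_k:=-\partial_uJ(E_k,u_k)+r_k,\tag{3.1b}$$

$$E_k\in\mathcal E_{ad},\qquad(\nabla_EJ(E_k,u_k)+G^*q_k-\rho_k,\ \tilde E-E_k)\ge0\quad\forall\tilde E\in\mathcal E_{ad},\tag{3.1c}$$

where $e_k\to0$ in $L^2$, $r_k\to0$ in $V^*$ and $\rho_k\to0$ in $\mathcal E$.

Zero residuals give the stationary points of [2, Definition 3.6], which we call *exact*.

**Definition 3.2** (The Limiting System). A tuple $(E,u,\lambda,w,\xi)\in\mathcal E\times V\times L^\infty\times V\times H^{-1}$ solves the system (S) if (2.3) holds and, with $q:=Cw$,

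$$Aw+PC^*\xi=-\partial_uJ(E,u),\tag{3.2}$$

$$E\in\mathcal E_{ad},\qquad(\nabla_EJ(E,u)+G^*q,\ \tilde E-E)\ge0\quad\forall\tilde E\in\mathcal E_{ad},\tag{3.3}$$

and

$$\langle\xi,\varphi y\rangle=0\quad\text{for all }\varphi\in C^\infty,\tag{3.4a}$$

$$q=0\quad\text{a.e. on }\{\lambda\notin\Sigma\},\tag{3.4b}$$

$$\langle\xi,\varphi q\rangle\ge0\quad\text{for all }0\le\varphi\in C^\infty,\tag{3.4c}$$

$$\langle\xi,X\cdot\nabla y\rangle=-\int\lambda\operatorname{div}(qX)\quad\text{for all smooth tangent fields }X.\tag{3.4d}$$

This is the precise meaning of (1.2). Note that $X\cdot\nabla y\in H^1$ by (2.4). Before the limit, (3.4d) is just the chain rule $\xi_k\nabla y_k=q_k\nabla\lambda_k$. The difficulty is that, a priori, each side is a product of two weakly convergent sequences.

### 3.2 Estimates for the approximating problems

**Lemma 3.3** (Boundedness). *Let (3.1a) and (3.1b) hold with $(E_k)$ bounded. Then $(u_k)$ and $(w_k)$ are bounded in $V$, $(y_k)$ is bounded in $H^2$, and*

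$$\int\mu_k\,(q_k^2+|\nabla y_k|^2)\le c,\qquad \int\mu_ky_k^2\to0.\tag{3.5}$$

*Proof.* Since $|\lambda_k|\le1$, (3.1a) bounds $u_k$, and the analogue of (2.4) bounds $y_k$ in $H^2$. Testing (3.1b) with $w_k$ bounds $w_k$ and $\int\mu_kq_k^2$. Moreover, $\int\mu_k|\nabla y_k|^2=-\int\lambda_k\Delta y_k$. Finally, $\mu_ky_k^2\le\varepsilon|y_k|+c_\varepsilon\alpha_k$ by (2.7). ∎

The next proof uses the $L^1$ estimate of Brezis and Strauss [4].

**Lemma 3.4** (Compactness of the Pinning Variables). *Suppose that $-\tau\Delta y_k+y_k+P\lambda_k=h_k$ and $h_k\to h$ in $L^2$. Then $(\lambda_k)$ is relatively compact in $L^2$.*

*Proof.* If $v\in H^1$, $0\le a\in L^\infty$ and $-\tau\Delta v+v+Pav=g\in L^2$, then

$$P\|av\|_{L^1}\le\|g\|_{L^1}.\tag{3.6}$$

To see this, test with $v/\sqrt{v^2+\delta}$ and let $\delta\downarrow0$.

Fix a smooth $\tilde h$. Let $\tilde y_k$ solve the monotone equation $-\tau\Delta\tilde y_k+\tilde y_k+P\theta(\tilde y_k/\alpha_k)=\tilde h$, and define $\tilde\lambda_k,\tilde\mu_k$ accordingly. The $\tilde y_k$ are bounded in $H^2$, and each lies in $H^3$. For a smooth tangent field $X$, viewed as a derivation, $v=X\tilde y_k$ satisfies

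$$-\tau\Delta v+v+P\tilde\mu_kv=X\tilde h+\tau[X,\Delta]\tilde y_k.$$

The commutator has order two, so the right side is bounded in $L^2$. By (3.6), $X\tilde\lambda_k=\tilde\mu_kv$ is bounded in $L^1$. Thus $(\tilde\lambda_k)$ is bounded in $W^{1,1}$ and relatively compact in $L^1$.

Applying (3.6) to $y_k-\tilde y_k$ gives $P\|\lambda_k-\tilde\lambda_k\|_{L^1}\le\|h_k-\tilde h\|_{L^1}$. Since $\tilde h$ can be taken arbitrarily close to $h$, the sequence $(\lambda_k)$ is totally bounded in $L^1$. The bound $|\lambda_k|\le1$ completes the proof. ∎

For $n=2$ we shall also use the truncation $T_\varepsilon v:=\operatorname{sign}(v)(|v|-\varepsilon)_+$. It has the following elementary property.

> **(T)** Let $\mu\ge0$ be a Radon measure on an open set $U\subset\Gamma$, and let $v\in H^1$ vanish outside $U$. Then $T_\varepsilon v$ has compact support in $U$ and tends to $v$ in $H^1$ as $\varepsilon\downarrow0$. If $v\in L^2(\mu)$, it also tends to $v$ in $L^2(\mu)$.

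### 3.3 Passage to the limit

**Theorem 3.5** (Limits of Stationary Points). *Let $(E_k,u_k,w_k)$ be asymptotically stationary, with $(E_k)$ bounded. Along a subsequence,*

$$E_k\rightharpoonup E,\qquad u_k\to u,\qquad \lambda_k\rightharpoonup\lambda\ \text{ in }L^2,\qquad w_k\rightharpoonup w,\qquad C^*\xi_k\rightharpoonup C^*\xi,$$

*where $E\in\mathcal E_{ad}$, (2.3) holds, and $\xi\in H^{-1}$ can be chosen so that the following statements are true.*

1. *Conditions (3.4a) and (3.4b) hold. If $n=2$, so do (3.4c) and (3.4d).*
2. *If $E_k\to E$ strongly, then in every dimension the limit solves (S), $\lambda_k\to\lambda$ in $L^2$, and $y_k\to y$ in $H^2$. If in addition $n=2$, then $w_k\to w$ in $V$ and $C^*\xi_k\to C^*\xi$ in $V^*$.*
3. *The convergence $E_k\to E$ is strong if $\dim\mathcal E<\infty$, or if $J(E,u)=J_1(u)+\frac\zeta2\|E-E_d\|^2$ with $\zeta>0$ and $E_d\in\mathcal E$.*

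*Condition (3.1c) is needed only for $E\in\mathcal E_{ad}$, (3.3) and statement 3.*

Statement 3 covers [2, Corollary 3.9] and all four objectives in [2, Section 4.1].

*Proof. Step 1: The limits.* By Lemma 3.3 we may assume that $E_k$, $\lambda_k$ and $w_k$ converge weakly. The set $\mathcal E_{ad}$ is weakly closed. Since $C^*$ is compact on $L^2$, (3.1a) gives $u_k\to u$ and the equation in (2.3). Clearly $|\lambda|\le1$, and the first estimate in (2.7) gives $\int(|y|-\lambda y)=0$. This proves (2.3). We also have $y_k\rightharpoonup y$ in $H^2$ and $q_k\rightharpoonup q$ in $H^1$. By (3.5) and the Cauchy–Schwarz inequality,

$$\|\xi_ky_k\|_{L^1}\to0.\tag{3.7}$$

The sequence $\xi_k-\bar\xi_k$ is bounded in $H^{-1}$, by (3.1b) and the identity $\langle\xi_k-\bar\xi_k,z\rangle=\langle C^*\xi_k,\Lambda(z-\bar z)\rangle$.

Suppose first that $\bar\xi_k\to+\infty$ along a subsequence. Testing with $|y_k|$ and using (3.7) shows that $\bar\xi_k\int|y_k|$ is bounded, so $y=0$. Testing with $(-q_k)_+$ and using $\xi_k(-q_k)_+\le0$ shows that $\bar\xi_k\int(-q_k)_+\le c$. Hence $q\ge0$, and $q=0$ because $\bar q=0$. The case $\bar\xi_k\to-\infty$ is symmetric. When $y=q=0$, (3.4) holds for every $\xi$, and we take for $\xi$ a weak limit of $\xi_k-\bar\xi_k$.

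In proving (3.4) we may therefore assume that $(\bar\xi_k)$ is bounded and that $\xi_k\rightharpoonup\xi$ in $H^{-1}$.

*Step 2: Conditions (3.4a) and (3.4b).* The first follows from (3.7) and $y_k\to y$ in $H^1$. For the second, (3.5) shows that

$$\nabla(q_k\lambda_k)=\lambda_k\nabla q_k+\mu_kq_k\nabla y_k$$

is bounded in $L^1$. Hence $q_k\lambda_k$ converges strongly in $L^1$ to its weak limit $q\lambda$. Along a subsequence, $q_k\to q$ a.e. and $\lambda_k\to\lambda$ a.e. on $\{q\ne0\}$. By (2.7) and (3.5),

$$\int\operatorname{dist}(\lambda_k,\Sigma)\,q_k^2\le c\,(\varepsilon+c_\varepsilon\alpha_k).$$

Fatou's lemma gives (3.4b).

*Step 3: The case $n=2$.* Now $q_k\to q$ and $y_k'\to y'$ uniformly. By (3.5), the measures $\mu_k\,ds$ are locally bounded on the open set $U=\{q\ne0\}\cup\{y'\ne0\}$. A subsequence converges vaguely on $U$, that is, against $C_c(U)$, to a Radon measure $\mu\ge0$. Again by (3.5), $q,y'\in L^2(\mu)$. Passing to the limit in $\xi_k=q_k\mu_k$ and $\lambda_k'=y_k'\mu_k$ gives

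$$\langle\xi,v\rangle=\int vq\,d\mu,\qquad -\int\lambda v'=\int vy'\,d\mu$$

for $v\in H^1$ with compact support in $U$. By (T), both formulas extend to $v=\varphi q$ and $v=\varphi y'$ with $\varphi$ smooth. Therefore

$$\langle\xi,\varphi q\rangle=\int\varphi q^2\,d\mu,\qquad \langle\xi,\varphi y'\rangle=\int\varphi qy'\,d\mu=-\int\lambda(\varphi q)'.$$

This proves statement 1. It also shows that

$$\langle\xi,q\rangle\le\liminf_k\int\mu_kq_k^2,\tag{3.8}$$

which is trivially true in the case $y=q=0$ of Step 1.

*Step 4: Strongly convergent controls.* The analogue of (2.4) for $y_k$ now has a right side that converges in $L^2$. Lemma 3.4 gives $\lambda_k\to\lambda$ in $L^2$, and hence $y_k\to y$ in $H^2$. On each side of

$$\langle\xi_k,X\cdot\nabla y_k\rangle=-\int\lambda_k\operatorname{div}(q_kX),$$

one factor converges strongly and the other weakly. This yields (3.4d).

Since $g_k\to g:=-\partial_uJ(E,u)$ in $V^*$ and $q_k\to q$ in $L^2$, we obtain (3.2) and (3.3). By (2.1), we have $-\tau\Delta q_k+P\xi_k=h_k$ with

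$$\langle h_k,z\rangle=\langle g_k,\Lambda(z-\bar z)\rangle-(Rw_k,z-\bar z)+P\bar\xi_k\int z.$$

The $h_k$ converge strongly in $H^{-1}$, and their limit is $-\tau\Delta q+P\xi$. For smooth $\varphi\ge0$,

$$0\le P\langle\xi_k,\varphi q_k\rangle=\langle h_k,\varphi q_k\rangle-\tau\int q_k\nabla\varphi\cdot\nabla q_k-\tau\int\varphi|\nabla q_k|^2.$$

By weak lower semicontinuity, the upper limit of the right side is at most $P\langle\xi,\varphi q\rangle$. This is (3.4c).

If $n=2$, then (3.1b) and (3.8) give

$$\limsup_k\langle Aw_k,w_k\rangle\le\langle g,w\rangle-P\langle\xi,q\rangle=\langle Aw,w\rangle.$$

Hence $w_k\to w$, and $C^*\xi_k\to C^*\xi$ by (3.1b).

*Step 5: Statement 3.* The finite-dimensional case is clear. In the other case, (3.1c) with $\tilde E=E$ gives

$$\zeta\|E_k-E\|^2\le(\zeta(E-E_d)+G^*q_k-\rho_k,\ E-E_k)\to0.\qquad∎$$

## 4. Sharpness of the conditions for planar droplets

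From now on $n=2$, so that $y\in C^1$ and $q$ is continuous.

### 4.1 A pointwise form of the limiting system

Given $y$ and $\lambda$, define the sets of degenerate and simple zeros by

$$\mathcal Z:=\{y=0,\ y'=0\},\qquad \mathcal T:=\{y=0,\ y'\ne0\}.$$

Let $\mathcal O$ be the open set of points near which $\lambda$ is a.e. equal to a constant in $\Sigma$. On $\mathcal O$ we use the locally constant representative of $\lambda$. Note that $\mathcal O\cap\mathcal T=\emptyset$. We call $\mathcal B:=\mathcal Z\cap\mathcal O$ the *biactive set*.

Simple zeros can accumulate only in $\mathcal Z$, so

$$\mu_{\mathcal T}:=\sum_{z\in\mathcal T}\frac{2}{|y'(z)|}\,\delta_z$$

is a Radon measure on $\Gamma\setminus\mathcal Z$.

**Proposition 4.1** (Structure of the Multiplier). *Let (2.3), (3.2) and (3.4) hold, and put $N:=\mathcal Z\cap\{q=0\}$. Then $\mathcal Z\setminus\mathcal B\subset N$. On $\Gamma\setminus N$ we have $\xi=q\mu$, where $\mu\ge0$ is a Radon measure that equals $\mu_{\mathcal T}$ on $\Gamma\setminus\mathcal Z$. Moreover, $w$ is the unique element of*

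$$W:=\{v\in V:\ Cv=0\text{ on }N,\ Cv\in L^2(\mu)\}$$

*that satisfies*

$$\langle Aw,v\rangle+P\int Cw\,Cv\,d\mu=-\langle\partial_uJ(E,u),v\rangle\qquad\forall v\in W.\tag{4.1}$$

*Proof.* Since $H^1$ is an algebra, (3.4a), (3.4c) and (3.4d) extend by density to test functions in $H^1$. We may thus divide locally by $y$, $q$ or $y'$ wherever these do not vanish.

By (3.4a), $\xi=0$ on $\{y\ne0\}$. Near $z\in\mathcal T$ we have $\lambda'=2\operatorname{sign}(y'(z))\delta_z$, so (3.4d) gives $\xi=2q(z)|y'(z)|^{-1}\delta_z$ there. Hence $\xi=q\mu_{\mathcal T}$ on $\Gamma\setminus\mathcal Z$. On $\{q\ne0\}$, the distribution $\xi/q$ is nonnegative by (3.4c), so it is a Radon measure. It agrees with $\mu_{\mathcal T}$ outside $\mathcal Z$. Together, the two measures define $\mu$ on $\Gamma\setminus N$.

Let $z\in\mathcal Z$ with $q(z)\ne0$. The measure $\mu$ is finite near $z$, and each simple zero has mass at least $2/\|y'\|_\infty$. Thus some arc around $z$ contains no simple zero and no zero of $q$. On this arc $\mu$ is concentrated on $\mathcal Z$, and (3.4d) reads $\lambda'=y'\mu=0$. So $\lambda$ is constant on the arc, with value in $\Sigma$ by (3.4b). This shows $z\in\mathcal B$.

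Finally, $\int q\,T_\varepsilon q\,d\mu=\langle\xi,T_\varepsilon q\rangle$ is bounded, so $q\in L^2(\mu)$ and $w\in W$. By (T), $\langle\xi,Cv\rangle=\int q\,Cv\,d\mu$ for $v\in W$. This gives (4.1), and uniqueness follows from coercivity. ∎

### 4.2 Realizing a prescribed measure

We next show that the smoothing can produce every pair $(N,\mu)$ of this kind. The normal velocity is first shifted slightly, so that $\mu_k$ becomes negligible near the relevant biactive points. Small bumps then create point masses of any desired size.

**Proposition 4.2** (Realization). *Let $y\in H^2_\diamond$, and let $\lambda\in L^\infty$ satisfy $|\lambda|\le1$ and $\lambda y=|y|$. Let $N$ be closed, with $\mathcal Z\setminus\mathcal B\subset N\subset\mathcal Z$ and $\mathcal Z\setminus N\ne\Gamma$. Let $\mu\ge0$ be a Radon measure on $\Gamma\setminus N$ that equals $\mu_{\mathcal T}$ on $\Gamma\setminus\mathcal Z$. For every sequence $\alpha_k\downarrow0$ there are $y_k\in H^2_\diamond$ such that:*

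1. *$y_k\to y$ in $H^2$ and $\lambda_k\to\lambda$ in $L^2$;*
2. *$\mu_k\,ds\to\mu$ vaguely on $\Gamma\setminus N$;*
3. *$\int_I\mu_k\to\infty$ for every open arc $I$ that meets $N$.*

*Proof. Step 1: Reduction.* Fix $\varepsilon>0$, a compact set $K\subset\Gamma\setminus N$, finite sets $F\subset K\cap\mathcal Z$ and $F_\infty\subset N$, and numbers $a_z>0$ for $z\in F$. It suffices to construct $y_k\to y$ in $H^2_\diamond$ with

$$\limsup_k\|\lambda_k-\lambda\|_{L^1}\le(|\Gamma|+4)\varepsilon,\tag{4.2a}$$

$$\int\varphi\mu_k\to\sum_{z\in F}a_z\varphi(z)+\int\varphi\,d\mu_{\mathcal T}\quad\text{for continuous }\varphi\text{ supported in }K,\tag{4.2b}$$

$$\int_I\mu_k\to\infty\quad\text{for open arcs }I\text{ that meet }F_\infty.\tag{4.2c}$$

Indeed, choose a countable family $\varphi_i\in C_c(\Gamma\setminus N)$ that determines vague convergence, and a countable dense subset of $N$. At stage $j$, let $\varepsilon=1/j$, let $K$ contain the supports of $\varphi_1,\dots,\varphi_j$, and let $F_\infty$ consist of the first $j$ points of the dense subset. Choose $\sum a_z\delta_z$ to approximate the finite measure $\mu|_{K\cap\mathcal Z}$ within $1/j$ on these test functions. A diagonal sequence then has properties 1–3.

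*Step 2: The shift.* Choose $\beta_k\to0$ so slowly that

$$\beta_k/\alpha_k\to\infty,\qquad \sup_{|t|\ge\beta_k}\alpha_k^{-1}\theta'(t/\alpha_k)\to0.\tag{4.3}$$

This is possible because, by (2.6), both statements hold for every fixed $\beta>0$. Put $\gamma_k(\pm1):=\pm\beta_k$. For $|l|<1$, put $\gamma_k(l):=\alpha_kt_l$, where $\theta(t_l)=l$, and where also $\theta'(t_l)=0$ if $l\in\Sigma$. In all cases $\theta(\gamma_k(l)/\alpha_k)\to l$.

The compact set $K\cap\mathcal Z$ lies in $\mathcal O$ and is not all of $\Gamma$. It therefore has a compact neighborhood $K'\subset\mathcal O$ with $K'\ne\Gamma$. The function $\lambda|_{K'}$ has finitely many level sets, all compact. By inner regularity, we can complete them to a finite family of disjoint compact sets $K_j$, with numbers $l_j\in[-1,1]$, such that

$$\Big|\Gamma\setminus\bigcup_jK_j\Big|\le\varepsilon,\qquad |\lambda-l_j|\le\varepsilon\ \text{ on }K_j,\qquad \lambda=l_j\ \text{ on }K_j\text{ if }K_j\subset K'.$$

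Let $\eta_j$ be smooth, equal to $1$ on $K_j$ and to $0$ on the other sets. Define $o_k:=\sum_j\gamma_k(l_j)\eta_j$. Then $\|o_k\|_{C^2}\le c\beta_k$.

Consider $K_j\subset K'$. If $|l_j|<1$, then $y=0$ on $K_j$ and $\theta'(t_{l_j})=0$. If $|l_j|=1$, then $l_jy\ge0$ and $|y+o_k|\ge\beta_k$ on $K_j$. By (4.3),

$$\alpha_k^{-1}\theta'\big((y+o_k)/\alpha_k\big)\to0\quad\text{uniformly on }K'.\tag{4.4}$$

*Step 3: The bumps.* Fix $t_*$ with $\theta'(t_*)>0$, and $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Let $\ell_k:=\beta_k^{1/2}$. For $z\in F\cup F_\infty$, let $I_{z,k}$ be the arc of radius $\ell_k$ around $z$, and set

$$b_{z,k}(s):=(\alpha_kt_*-o_k(s))\,\chi\big((s-z)/\ell_k\big).$$

Then $\|b_{z,k}\|_{H^2}\le c\beta_k\ell_k^{-3/2}\to0$. The mass

$$M_{z,k}(t):=\int_{I_{z,k}}\alpha_k^{-1}\theta'\big((y+o_k+tb_{z,k})/\alpha_k\big)\,ds$$

is continuous in $t\in[0,1]$. For $z\in F$, (4.4) gives $M_{z,k}(0)\to0$.

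Now let $z\in F\cup F_\infty$. Since $y(z)=y'(z)=0$ and $\ell_k/\alpha_k\to\infty$, for every $m>0$ and large $k$ we have

$$M_{z,k}(1)\ge\int_{-m}^m\theta'\Big(t_*+\frac{y(z+\alpha_ks)}{\alpha_k}\Big)\,ds\ \longrightarrow\ 2m\,\theta'(t_*).$$

Thus $M_{z,k}(1)\to\infty$. For $z\in F$ and large $k$, the intermediate value theorem gives $t_{z,k}\in[0,1]$ with $M_{z,k}(t_{z,k})=a_z$. For $z\in F_\infty$, put $t_{z,k}:=1$.

*Step 4: Verification.* Choose a smooth $\phi$ with $\int\phi=1$ whose support has measure at most $\varepsilon$ and misses $K'\cup F_\infty$. Define

$$\hat y_k:=y+o_k+\sum_{z\in F\cup F_\infty}t_{z,k}b_{z,k},\qquad y_k:=\hat y_k-\phi\int\hat y_k.$$

Then $y_k\to y$ in $H^2_\diamond$. For large $k$, the arcs $I_{z,k}$ are disjoint and miss $\operatorname{supp}\phi$, and those with $z\in F_\infty$ miss $K$. In particular, (4.2c) holds.

At a.e. point of $K_j\setminus\operatorname{supp}\phi$ we eventually have $y_k=y+\gamma_k(l_j)$. There $\lambda_k$ tends to $\lambda$ if $y\ne0$, and to $l_j$ if $y=0$. This gives (4.2a).

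For (4.2b), a partition of unity reduces the claim to two cases. If $\varphi$ is supported in $K\cap\operatorname{int}K'$, it follows from (4.4), the choice of $t_{z,k}$, and $K'\cap\mathcal T=\emptyset$. Otherwise $\varphi$ is supported in $K\setminus\mathcal Z$, and we use $y_k\to y$ in $C^1$. By (2.6), $\mu_k\to0$ locally uniformly on $\{y\ne0\}$. On a small arc $[s_1,s_2]$ around a simple zero $z$,

$$\int_{s_1}^{s_2}\mu_k|y_k'|=|\lambda_k(s_2)-\lambda_k(s_1)|\to2.$$

Hence $\mu_k\,ds\to2|y'(z)|^{-1}\delta_z$ on this arc, and (4.2b) follows. ∎

### 4.3 A converse theorem

**Theorem 4.3** (Characterization of the Limits). *Let $n=2$, let $\Gamma$ be connected, and fix any sequence $\alpha_k\downarrow0$. For $(E,u,w)\in\mathcal E\times V\times V$, the following are equivalent.*

1. *The triple $(E,u,w)$ is the strong limit of an asymptotically stationary sequence.*
2. *There are $\lambda$ and $\xi$ such that $(E,u,\lambda,w,\xi)$ solves (S).*

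*Given a solution of (S), the sequence can be chosen with $E_k=E$, $r_k=0$, $\lambda_k\to\lambda$ in $L^2$ and $C^*\xi_k\to C^*\xi$ in $V^*$.*

*Proof.* Theorem 3.5 shows that 1 implies 2. Conversely, take $N$ and $\mu$ from Proposition 4.1. Since $\Gamma$ is connected and $\bar q=0$, the function $q$ has a zero. Hence $\mathcal Z\setminus N\ne\Gamma$, and Proposition 4.2 provides a sequence $y_k$. Put $E_k:=E$ and $u_k:=u+L(y_k-y)$. By (2.2), equation (3.1a) holds with

$$e_k=\tau(y_k-y)''-RL(y_k-y)-P(\lambda_k-\lambda)\to0\quad\text{in }L^2.$$

Let $w_k$ solve (3.1b) with $r_k=0$. By Lemma 3.3, $(w_k)$ is bounded. Let $\hat w$ be a weak accumulation point, so that $q_k\to C\hat w$ uniformly along a subsequence. The bound $\int\mu_kq_k^2\le c$ and properties 2 and 3 in Proposition 4.2 show that $\hat w\in W$. They also allow us to pass to the limit in (3.1b) whenever $Cv$ has compact support in $\Gamma\setminus N$. Thus $\hat w$ satisfies the equation in (4.1) for such $v$.

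If $N=\Gamma$, this covers all $v\in W$. Otherwise, fix $\phi\in C_c^\infty(\Gamma\setminus N)$ with $\int\phi=1$. For $v\in W$, set

$$z_\varepsilon:=T_\varepsilon Cv-\phi\int T_\varepsilon Cv,\qquad v_\varepsilon:=v+\Lambda(z_\varepsilon-Cv).$$

By (T), $Cv_\varepsilon=z_\varepsilon$ has compact support in $\Gamma\setminus N$, $v_\varepsilon\to v$ in $V$, and $Cv_\varepsilon\to Cv$ in $L^2(\mu)$. Hence $\hat w$ solves (4.1), and $\hat w=w$.

It follows that $w_k\rightharpoonup w$. By (3.3), condition (3.1c) holds with

$$\rho_k=\nabla_EJ(E,u_k)-\nabla_EJ(E,u)+G^*(q_k-q)\to0.$$

The sequence is therefore asymptotically stationary. Statement 2 of Theorem 3.5, applied to arbitrary subsequences, gives $w_k\to w$. Then (3.1b) and (3.2) give $C^*\xi_k\to C^*\xi$. ∎

For interior distributed controls, the residuals can be absorbed into the objective. In that case even exact stationary points satisfy no further general condition in terms of $(E,u,w)$ and $J'(E,u)$.

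**Corollary 4.4** (Exact Stationary Points). *In Theorem 4.3, let $\mathcal E=L^2$ and $G=I$, and let $(E,u,\lambda,w,\xi)$ solve (S) with $E\in\operatorname{int}\mathcal E_{ad}$. There is an objective $\tilde J$ as in Section 2.2, with $\tilde J'(E,u)=J'(E,u)$, for which $(E,u,w)$ is a strong limit of exact stationary points along a subsequence of $(\alpha_k)$.*

*Proof.* Take the sequence constructed above. Let $E_k:=E+e_k+c_k$, with constants $c_k\to0$ chosen so that $E_k\ne E$. Since $C^*1=0$, the pair $x_k:=(E_k,u_k)$ solves the smoothed state equation exactly. As $\nabla_EJ(E,u)+q=0$, we have

$$d_k:=\big(\nabla_EJ(x_k)+q_k,\ \partial_uJ(x_k)-\partial_uJ(E,u_k)\big)\to0.$$

Pass to a subsequence along which $E_k\in\mathcal E_{ad}$ and $\delta_k:=\|x_k-(E,u)\|$ satisfies $\delta_{k+1}<\delta_k/4$. With $\chi$ as above, define

$$\tilde J(x):=J(x)-\sum_k\chi\big(4\|x-x_k\|^2/\delta_k^2\big)\,\langle d_k,x-x_k\rangle.$$

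The summands have disjoint supports that miss $(E,u)$, and their $C^1$ norms are $O(\|d_k\|)$. So the series converges in the $C^1$ norm, and $\tilde J'(E,u)=J'(E,u)$. Finally, $\tilde J'(x_k)=J'(x_k)-d_k$, which makes $(E_k,u_k,w_k)$ exactly stationary. ∎

## 5. Consequences and examples

### 5.1 Limits without biactivity

**Corollary 5.1.** *Let $n=2$, and let $(E,u,\lambda,w,\xi)$ solve (S) with $y\not\equiv0$ and $\mathcal B=\emptyset$. Then $\mathcal J$ is Fréchet differentiable at $E$, with gradient $\nabla_EJ(E,u)+G^*q$. Thus (3.3) is the classical first-order condition for (2.5).*

*Proof.* Take any $E_k\to E$ and $\alpha_k\downarrow0$. Let $u_k,w_k$ solve (3.1a) and (3.1b) without residuals, so that $\nabla\mathcal J_{\alpha_k}(E_k)=\nabla_EJ(E_k,u_k)+G^*q_k$. By Theorem 3.5, every subsequence has a further subsequence whose limit satisfies (2.3), (3.2) and (3.4). Its velocity is $u$. Its pinning variable differs from $\lambda$ by a constant, which is zero since $y\not\equiv0$. As $\mathcal B=\emptyset$, Proposition 4.1 forces $N=\mathcal Z$ and $\mu=\mu_{\mathcal T}$. Its adjoint state is therefore $w$.

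Consequently $\nabla\mathcal J_\alpha(\tilde E)\to\nabla_EJ(E,u)+G^*q$ as $(\alpha,\tilde E)\to(0,E)$. Apply the mean value theorem to $\mathcal J_\alpha$ near $E$, and use the pointwise convergence $\mathcal J_\alpha\to\mathcal J$. ∎

### 5.2 Second-order information

On $\mathcal B$, first-order information leaves $\mu$ free. A lower bound on the Hessians restricts it. In finite dimensions this mechanism is known from Scholtes [16].

**Proposition 5.2.** *Let $n=2$, $\mathcal E=L^2$ and $G=I$, and let $J$ and $\theta$ be of class $C^2$. Assume that, for every $\omega>0$,*

$$-\operatorname{sign}(\theta(r))\,\theta''(r)\ge\omega\,\theta'(r)^2\quad\text{whenever }|\theta(r)|\text{ is sufficiently close to }1.\tag{5.1}$$

*In Theorem 3.5, let the points be exactly stationary and let $E_k\to E$ strongly. Suppose that $\mathcal J_{\alpha_k}''(E_k)[h,h]\ge-M\|h\|^2$ for all $h$, with $M$ independent of $k$. Then $\xi=0$ near every $z\in\mathcal B$ with $|\lambda(z)|=1$ and $\lambda(z)q(z)>0$.*

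*Proof.* By symmetry, assume that $\lambda=1$ and $q>0$ on a closed arc $I\subset\mathcal O$ around $z$. Then $q_k\ge c_0>0$ on $I$ for large $k$, and $\int_I\mu_k\le c$. Since $I$ contains no simple zero, for each $\varepsilon>0$ we have $|y_k'|\le\varepsilon+c_\varepsilon|y_k|$ on $I$ for large $k$. By (3.5), $\int_I|\lambda_k'|=\int_I\mu_k|y_k'|\to0$. Thus $\lambda_k\to1$ uniformly on $I$. By (5.1), there are $\omega_k\to\infty$ with $\alpha_k^{-2}\theta''(y_k/\alpha_k)\le-\omega_k\mu_k^2$ on $I$.

Choose a smooth $v$ supported in $I$, with $\bar v=0$ and $v=1$ near $z$. Put $h_k:=\tau v''-RLv-P\mu_kv$. By (2.2), $\Phi_{\alpha_k}'(E_k)h_k=Lv$, and so

$$\mathcal J_{\alpha_k}''(E_k)[h_k,h_k]=J''(E_k,u_k)[(h_k,Lv)]^2+P\int\alpha_k^{-2}\theta''(y_k/\alpha_k)\,q_kv^2.$$

The lower bound gives $Pc_0\omega_k\|\mu_kv\|_{L^2}^2\le c\,(1+\|\mu_kv\|_{L^2}^2)$. Hence $\mu_kv\to0$ in $L^2$, and $\xi_k\to0$ near $z$. Since $q\not\equiv0$, Step 1 of Theorem 3.5 gives $\xi_k\rightharpoonup\xi$, and the claim follows. ∎

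Condition (5.1) holds for $\tanh r$ and $r/\sqrt{1+r^2}$. The Hessian bound holds at local minimizers of $\mathcal J_{\alpha_k}$ in the interior of $\mathcal E_{ad}$. If $\Sigma=\{-1,1\}$, the proposition and (3.4c) give the alternative familiar from M-stationarity: at each $z\in\mathcal B$, either $q(z)=0$, or $\xi=0$ near $z$, or $\lambda q<0$ and $\lambda\xi\le0$ near $z$.

### 5.3 Two examples

Let $\Omega$ be the unit disc, $f_0=(1,0)$ and $\zeta>0$. Then $\int_\Omega v\,dx=\int\nu\,Cv$ for $v\in V$, and $-\Delta\,\mathrm{id}=\nu$. It follows that $f=C^*\nu_1$.

1. *Condition (3.4d) excludes C-stationary points.* Let $\mathcal E=L^2$, $G=I$, $y=\nu_1$, $\lambda=\operatorname{sign}y$ and $u=Ly$. Then (2.3) holds for the control $E_d:=\nu_1+\tau y''-RLy-P\lambda$. Let $\mathcal E_{ad}$ be a closed ball centered at $E_d$, let $z$ be a zero of $y$, and set
$$J(E,v)=-P\,(Cv)(z)+\tfrac\zeta2\|E-E_d\|^2.$$
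At $(E_d,u)$, the multipliers $w=0$ and $\xi=\delta_z$ satisfy all of (S) except (3.4d).

   No multipliers satisfy the whole system. Indeed, (3.3) forces $q=0$. Since $\mathcal Z=\emptyset$, Proposition 4.1 then gives $\xi=0$. Thus $Aw=PC^*\delta_z\ne0$, whereas $\langle Aw,w\rangle=Pq(z)=0$. By Theorem 3.5, this C-stationary point is not a limit of the smoothing method.

2. *The set $\Sigma$ cannot be replaced by $\{-1,1\}$.* Suppose that $\theta(0)=\theta'(0)=0$, as in [2, Section 4.3]. Let $\mathcal E=\mathbb R$, $GE=E\nu_1$, $\mathcal E_{ad}=[0,2]$, and
$$J(E,u)=\tfrac12\Big|\int_\Omega u\,dx+(b,0)\Big|^2+\tfrac\zeta2E^2,\qquad b:=\frac{\zeta}{\langle f,A^{-1}f\rangle}.$$
For every $\alpha$, the triple $E=1$, $u=0$, $w=-bA^{-1}f$ is exactly stationary, because $\theta'(0)=0$ and $G^*Cw=-\zeta$.

   In the unsmoothed model the droplet is pinned whenever $|E-1|\le P$, with $u=0$ and $\lambda=(1-E)\nu_1/P$. So $\mathcal J$ is smooth near $1$, and $\mathcal J'(1)=\zeta\ne0$. The example also shows that [2, Proposition 3.12], which asserts $\int_{\{y_k=0\}}q_k^2\to0$, needs the additional hypothesis $\tilde\psi''(0)>0$.

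## 6. Conclusions and open directions

Under (2.6), limits of smoothed stationary points with strongly convergent controls satisfy the identity $\xi\nabla y=q\nabla\lambda$, in addition to localized conditions of C-stationary type. For planar droplets with connected contact line, the resulting system describes exactly the limits of asymptotically stationary sequences. The smoothing enters it only through $\Sigma$, which favors functions $\theta$ with no critical value in $(-1,1)$.

We have not proved the converse for $n\ge3$, where the continuity of $q$ and $\nabla y$ is no longer available. Nor do we claim that, for a fixed objective, every solution of (S) is reached by exact stationary points.

## Appendix

*Proof of Lemma 2.1.* Let $v$ be smooth, and let $a\in\mathbb R^n$ be its mean on a component of $\Gamma$. Poincaré's inequality bounds $v-a$ in $H^1$ on that component by $c\|\nabla v\|_{L^2}$. The normal trace estimate bounds $v\cdot\nu$ in $H^{-1/2}$ by $c\|v\|_{H(\operatorname{div};\Omega)}$. Since $a\mapsto\|a\cdot\nu\|_{H^{-1/2}}$ is a norm on $\mathbb R^n$, the vector $a$ is controlled as well. By density, $\|v\|_{H^1(\Gamma)}\le c\|v\|_V$ on $V$. Hence $C$ is bounded into $H^1$, and the divergence theorem gives $\int Cv=0$.

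For smooth $z$ with mean zero, let $\Lambda z$ be the velocity of the Stokes problem in $\Omega$ with no body force and boundary values $z\nu$. It is smooth by the regularity theory for the Stokes system [11, Chapter IV]. Let $(\psi,\pi)$ solve the Stokes problem with body force $\Lambda z$, zero boundary values and $\int_\Omega\pi=0$. The same theory gives

$$\|\psi\|_{H^2(\Omega)}+\|\pi\|_{H^1(\Omega)}\le c\|\Lambda z\|_{L^2(\Omega)}.$$

Green's formula and the trace theorem yield

$$\|\Lambda z\|_{L^2(\Omega)}^2=\int z\,(\pi-\nu\cdot\partial_\nu\psi)\le c\,\|z\|_{L^2}\|\Lambda z\|_{L^2(\Omega)}.$$

Thus $\|\Lambda z\|_{L^2(\Omega)}\le c\|z\|_{L^2}$, and $\Lambda$ extends to a bounded right inverse of $C$ on $H^1_\diamond$.

The product rule gives

$$(\nabla u,\nabla(z\nu))=(\nabla Cu,\nabla z)+\sum_{i=1}^n\int\big(z\,\nabla u_i\cdot\nabla\nu_i-u_i\nabla\nu_i\cdot\nabla z\big).$$

After integrating the last term by parts, we find

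$$|\langle Au,\Lambda z\rangle-\tau(\nabla Cu,\nabla z)|\le c\,\|u\|_V\|z\|_{L^2}.$$

Likewise $|\langle f,\Lambda z\rangle|\le c\|z\|_{L^2}$, because $\Delta\,\mathrm{id}$ is smooth. The Riesz theorem provides $R$ and $f_\Gamma$ satisfying (2.1).

Finally, let $Lz$ be the component of $\Lambda z$ that is orthogonal to $\ker C$ in the inner product $\langle A\cdot,\cdot\rangle$. Then $CLz=z$. For $v\in V$ we have $v-\Lambda Cv\in\ker C$, and so

$$\langle ALz,v\rangle=\langle ALz,\Lambda Cv\rangle=\tau(\nabla z,\nabla Cv)+(RLz,Cv).$$

This is (2.2). ∎
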